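\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newcommand{\Ent}[1]{\overline{\Gamma}{}^{*}_{#1}}
\newcommand{\Csep}{C_{\mathrm{sep}}}

\begin{document}
\title{Information Inequalities and the Undecidable Separability of Parallel Gaussian One-to-Many Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parallel Gaussian channel is separable if its sum capacity is achieved by coding over each carrier on its own, with power shared among the carriers. Cadambe and Jafar determined the single-hop networks that are separable for all gains and powers. This work asks whether the separable channels of the remaining networks can be recognized. We consider one-to-many networks in which, on each carrier, every cross gain is either zero or equal to the direct gain of the interfering transmitter. We express their sum capacity exactly, at all powers, as a maximum over the closure of the entropy region. The main result is that a linear information inequality in $F$ variables, once put in a normal form, is valid if and only if an explicit $F$-carrier channel with gains in $\{0,1\}$ is separable. Together with recent theorems on the entropy region, this has two consequences. There is a fixed channel matrix for which no algorithm decides separability from rational power constraints, although the sum capacity of each carrier is known in closed form. Also, within the class considered, separability is described by finitely many polynomial conditions for up to three carriers, but not in general for four.
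\end{abstract}

\section{Introduction}

A frequency-selective or fading wireless network is commonly modeled as a collection of Gaussian carriers that share a power budget. The simplest way to use it is to divide the power and run an independent code on every carrier. When this achieves the sum capacity, the channel is called \emph{separable}, and an understanding of the single carriers is enough to understand the whole. Gaussian multiple access and broadcast channels always have this property. Interference channels need not have it \cite{CJ09,Sankar}. Cadambe and Jafar \cite{CJ10} showed that a single-hop network is separable for \emph{all} gains and powers exactly when it is a MAC-Z-BC network. In such a network every link carries a message, at most one transmitter has more than one link, and at most one receiver has more than one link.

Every other network has both separable and inseparable channels, and a number of works give conditions that tell them apart in particular regimes. These include two-user interference channels \cite{Sankar,Shang,Choi}, many-to-one channels with noisy interference \cite{CJnoisy} and, for generalized degrees of freedom, networks in which interference is best treated as noise \cite{SunTIN}. One would like a general test. Such a test could be out of reach merely because the single carriers are not understood. Indeed, the sum capacity of a single-carrier Gaussian interference channel can be uncomputable \cite{Wydaeghe}. To isolate separability itself, we ask the following question. Suppose that we drop just one of the conditions defining the MAC-Z-BC network, and keep only channels whose single-carrier sum capacities are known in closed form. Can we then tell which channels are separable?

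We drop the condition on the receivers, so that one transmitter interferes with many. For a single carrier, the capacity region of this one-to-many interference channel is known to within a constant gap \cite{BPT}. For any number of carriers and users, we find it exactly when the cross links are \emph{on-off}, in the sense defined below. This leads to our answer. \emph{Deciding the separability of on-off one-to-many channels is as hard as deciding the validity of linear information inequalities, with one carrier for each random variable.} By a theorem of Chen \cite{Chen}, separability is therefore undecidable, even when the network, the number of carriers and all the gains are fixed and only the powers vary. The same correspondence gives a four-carrier Gaussian channel whose exact sum capacity follows from the non-Shannon inequality of Zhang and Yeung.

\section{System Model: Parallel Hub Networks}

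\begin{definition}{\bf Hub network}:
A hub network has Transmitters $0,\ldots,K$ and Receivers $0,\ldots,K$. Transmitter $i$ has a direct link to Receiver $i$. Transmitter $0$, the \emph{hub}, also has a cross link to every other receiver. Every direct link carries a message, and any subset of the cross links may carry messages as well.
\end{definition}

With no cross messages this is the one-to-many interference network. With all cross messages it meets every condition for a MAC-Z-BC network except, when $K\ge2$, the condition on the receivers.

An instance of the network, or \emph{channel}, consists of a number $F$ of carriers, complex gains $H_{j,i}(f)$ and powers $P_0,\ldots,P_K$. On carrier $f$,
\begin{align*}
Y_0(f)&=H_{0,0}(f)X_0(f)+Z_0(f),\\
Y_i(f)&=H_{i,i}(f)X_i(f)+H_{i,0}(f)X_0(f)+Z_i(f),\qquad 1\le i\le K.
\end{align*}
The noises are $\mathcal{CN}(0,1)$ and independent across receivers, carriers and time. Messages are independent and uniform, and encoders are deterministic. The power of Transmitter $i$, summed over the carriers and averaged over time and messages, is at most $P_i$. The capacity region is the closure of the set of rates achievable with vanishing average error probability, and $C$ denotes the sum capacity.

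\begin{definition}{\bf On-off channel}:
A channel of a hub network is \emph{on-off} if $H_{i,0}(f)\in\{0,H_{0,0}(f)\}$ for all $i\ge1$ and all $f$. The direct gains are arbitrary. We write $N_i=\{f:H_{i,0}(f)\ne0\}$ for the set of carriers on which Receiver $i$ hears the hub.
\end{definition}

\subsubsection*{Notation}
Logarithms are natural, $[F]=\{1,\ldots,F\}$, and $h(\cdot)$ is differential entropy. For a function $g$ on the subsets of $[F]$ with $g(\emptyset)=0$, put $g(A|B)=g(A\cup B)-g(B)$. We omit braces around small sets. A \emph{power allocation} $p$ consists of numbers $p_{i,f}\ge0$ with $\sum_fp_{i,f}\le P_i$. It gives the received powers
$$q_f=|H_{0,0}(f)|^2p_{0,f},\qquad s_{i,f}=|H_{i,i}(f)|^2p_{i,f}\quad(i\ge1).$$

\subsection{Separability}

\begin{definition}{\bf Separability} \cite{CJ10}:
Let $C_f(p)$ be the sum capacity of carrier $f$ alone under the powers $p_{0,f},\ldots,p_{K,f}$, and let $\Csep=\max_p\sum_fC_f(p)$. The channel is \emph{separable} if $C=\Csep$.
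\end{definition}

\subsection{Entropy Functions}

The \emph{entropy function} of finite-valued random variables $\xi_1,\ldots,\xi_F$ is $g(A)=H(\xi_A)$, where $\xi_A=(\xi_f)_{f\in A}$. The closure of the set of all entropy functions is $\Ent{F}$. A linear inequality is \emph{valid} if it holds on $\Ent{F}$. We call $g$ \emph{modular} if $g(A)=\sum_{f\in A}r_f$ with all $r_f\ge0$. These are the entropy functions of independent variables. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. We use four known results.

\begin{itemize}
\item[(E1)] \cite{ZY97} $\Ent{F}$ is a closed convex cone. For $F\le3$ it is the cone of all polymatroids, that is, of all nondecreasing submodular functions with $g(\emptyset)=0$.
\item[(E2)] \cite{MC} If $g\in\Ent{F}$, then its \emph{tight part}
$g^{\downarrow}(A)=g(A)-\sum_{f\in A}g(f\,|\,[F]\setminus f)$
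is in $\Ent{F}$. Note that $g^\downarrow(f\,|\,[F]\setminus f)=0$ for every $f$.
\item[(E3)] \cite[Theorem 2]{Chen} There is a fixed $d$ such that validity of $\sum_{A\subseteq[d]}c_Ag(A)\ge0$, with the integers $c_A$ as input, is co-r.e.-complete. In particular it is undecidable.
\item[(E4)] (Takahashi; see Csirmaz \cite{Csirmaz}) $\Ent{4}$ is not semialgebraic.
\end{itemize}

The following consequence of (E2) connects Gaussian codes with $\Ent{F}$.

\begin{lemma}\label{lem:mi}
Let $X$ be finite-valued, and let the random vectors $V_1,\ldots,V_F$ be conditionally independent given $X$. Then $A\mapsto I(X;V_A)$ belongs to $\Ent{F}$.
\end{lemma}

To see this, first let the $V_f$ be finite-valued, with entropy function $g$. Conditional independence gives $I(X;V_A)=g(A)-\sum_{f\in A}H(V_f|X)$ and
$$H(V_f|X)=H(V_f|X,V_{[F]\setminus f})\le g(f\,|\,[F]\setminus f).$$
So our function is $g^\downarrow$ plus a modular function, and it lies in $\Ent{F}$ by (E1) and (E2). In general, quantize each $V_f$ along a refining sequence of finite partitions that generates the Borel sets. Conditional independence is preserved, each mutual information converges, and the cone is closed.

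\section{Main Result: Separability and Information Inequalities}

\subsection{Background on Joint Coding and Motivation}

One known cause of inseparability is that a receiver can use what it hears on some carriers to remove interference from others \cite{Sankar,CJ10}. The Z network, which is the hub network with $K=1$ and a cross message, is nevertheless separable. The explanation in \cite{CJ10} is that bits decodable over the cross link may as well be message bits. With several interfered receivers, however, the same bits can help many of them at once. We quantify this with two observations.

\begin{itemize}
\item Let the hub choose its codewords on the $F$ carriers by dependent indices with entropy function $g$ per channel use. Its rate is then $g([F])$. A receiver that learns the indices in $B$ has only $g(f|B)$ left to decode in order to clear carrier $f$.
\item A user can make room for this decoding by moving power from carrier $f$ to a clean carrier. The rate that it loses per nat decoded can be set to any number in $[0,1]$ by the choice of its power constraint.
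\end{itemize}

Joint coding should therefore help exactly when $g([F])$ can exceed a weighted sum of conditional entropies. We will show that this is correct at finite power and for arbitrary codes.

Entropy functions are known to govern noiseless networks. They describe network coding rate regions \cite{YYZ,ChanGrant}, and constraints of the form $g(f|B)=0$ define the graph entropy of Riis \cite{Riis}. Non-Shannon inequalities improve the bounds for index coding \cite{SunIndex}, and it is undecidable whether a given index code can be improved \cite{Chen}. For Gaussian networks, the closest result that we know is the uncomputability theorem of Wydaeghe \cite{Wydaeghe}, which encodes nonlocal games in a single carrier. In our channels each carrier is elementary, the network is a tree, and all of the difficulty comes from coding across carriers.

\subsection{Main Result: Capacity and Separability of On-Off Channels}

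Call a pair $(p,g)$ \emph{admissible} if $p$ is a power allocation, $g\in\Ent{F}$, and $g(f)\le\log(1+q_f)$ for every $f$. The admissible pairs form a compact set. For $i\ge1$ and $A\subseteq N_i$, define
\begin{align}
\ell_i(A)&=\sum_{f\in A}\log(1+s_{i,f}+q_f)+\sum_{f\in[F]\setminus A}\log(1+s_{i,f}),\nonumber\\
\rho_i(p,g)&=\min_{A\subseteq N_i}\big[\ell_i(A)-g(A\,|\,N_i\setminus A)\big],\label{eq:rho}\\
\Phi(p,g)&=g([F])+\sum_{i=1}^K\rho_i(p,g).\nonumber
\end{align}
For admissible pairs $\rho_i\ge0$, since $g(A\,|\,N_i\setminus A)\le\sum_{f\in A}g(f)\le\ell_i(A)$.

\begin{theorem}\label{thm:cap}
Consider an on-off channel.
\begin{itemize}
\item[(a)] Without cross messages, the capacity region is the set of nonnegative $(R_0,\ldots,R_K)$ such that, for some admissible pair,
$$R_0\le g([F]),\qquad R_i\le\rho_i(p,g)\quad(1\le i\le K).$$
\item[(b)] For every choice of cross messages, $C$ is the maximum of $\Phi$ over all admissible pairs, and $\Csep$ is its maximum over the admissible pairs with $g$ modular. Moreover,
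\begin{equation}\label{eq:single}
C_f(p)=\sum_{i=1}^K\log(1+s_{i,f})+\log\Big(1+\frac{q_f}{1+\max_{i:f\in N_i}s_{i,f}}\Big),
\end{equation}
where an empty maximum is zero.
\end{itemize}
\end{theorem}

By (E1), the formula for $C$ is a finite, explicit optimization when $F\le3$. For larger $F$ it is only as explicit as $\Ent{F}$. The next construction shows that the dependence on this cone cannot be removed.

\begin{definition}{\bf The channel of an inequality}:\label{def:channel}
A \emph{term} is a pair $(f,B)$ with $f\in[F]$ and $B\subseteq[F]\setminus f$. It is \emph{full} if $B=[F]\setminus f$. Given terms $(f_i,B_i)$, $1\le i\le K$, an inequality in \emph{normal form} is
\begin{equation}\label{eq:normal}
g([F])\le\sum_{i=1}^Kw_i\,g(f_i|B_i),\qquad\text{where } w_i\ge0\text{ and }\sum_{i:f_i=f}w_i=1\text{ for every }f.
\end{equation}
Its channel is the following on-off channel, with one user for each term in addition to the hub.
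\begin{itemize}
\item The hub has power $P_0=F$, and $H_{0,0}(f)=1$ for all $f$. Receiver $i$ hears the hub on $N_i=B_i\cup\{f_i\}$.
\item If term $i$ is full, then $H_{i,i}(f_i)=1$ and $P_i=1$.
\item Otherwise let $e_i$ be the first carrier outside $N_i$. Then $H_{i,i}(f_i)=H_{i,i}(e_i)=1$ and $P_i=6/(3-w_i)$.
\end{itemize}
All other direct gains are zero.
\end{definition}

\subsubsection*{Remark}
The gains lie in $\{0,1\}$ and depend only on the list of terms. The weights enter only through the powers. Property \ref{prop:normal} below reduces every linear information inequality to the normal form.

\begin{theorem}\label{thm:main}
For every choice of cross messages, the channel of (\ref{eq:normal}) has
$$\Csep=C^*:=F\log\frac32+\sum_{i=1}^K\log(2P_i).$$
It is separable if and only if (\ref{eq:normal}) is valid.
\end{theorem}

\begin{theorem}\label{thm:undec}
There are fixed $F$ and $K$, and fixed on-off gains in $\{0,1\}$, with the following property. For every choice of cross messages, the set of rational power vectors for which the channel is separable is co-r.e.-complete, and hence undecidable. Undecidability persists for the power vectors of Definition \ref{def:channel}, for which $\Csep$ is the logarithm of an explicit rational number.
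\end{theorem}

\begin{theorem}\label{thm:four}
The following hold for every choice of cross messages.
\begin{itemize}
\item[(a)] Let $F\le3$. For any $K$ and any sets $N_i$, the squared direct gains $|H_{i,i}(f)|^2$ and powers $P_i$ of the separable on-off channels form a semialgebraic set. Separability is decidable when these numbers are rational.
\item[(b)] For $F=4$ and $K=32$ there are fixed on-off gains in $\{0,1\}$ for which the set of separable power vectors is not semialgebraic.
\end{itemize}
\end{theorem}

Theorem \ref{thm:cap} is proved in Appendix \ref{app:cap}. For achievability, the hub sends a message drawn from a joint type class and uses an independent Gaussian codebook for each coordinate. For the converse, $g(A)$ is the information per channel use that Receiver $0$ obtains from the carriers in $A$. The results (E3) and (E4) are needed only for Theorems \ref{thm:undec} and \ref{thm:four}(b).

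We prove Theorem \ref{thm:main} in three steps. Write
$$\Delta(g)=g([F])-\sum_iw_i\,g(f_i|B_i),$$
so that (\ref{eq:normal}) reads $\Delta(g)\le0$. The normalization of the weights makes $\Delta$ vanish on modular functions. Abbreviate $s_i=s_{i,f_i}$ and $t_i=s_{i,e_i}$, with $t_i=0$ for full terms. Every allocation satisfies $s_i+t_i\le P_i$ and $\sum_fq_f\le F$.

\subsubsection{An upper bound}
The minimum in (\ref{eq:rho}) is at most the average of the expressions for $A=\emptyset$ and $A=\{f_i\}$, with weights $1-w_i$ and $w_i$. Summing over $i$ gives
\begin{equation}\label{eq:bound}
\Phi(p,g)\le\Psi(p)+\Delta(g),
\end{equation}
where
$$\Psi(p)=\sum_i\big[(1-w_i)\log(1+s_i)+w_i\log(1+s_i+q_{f_i})+\log(1+t_i)\big].$$
Equality holds in (\ref{eq:bound}) whenever both $\emptyset$ and $\{f_i\}$ attain the minimum in (\ref{eq:rho}) for every $i$.

Let $p^*$ be the allocation with $q_f=1$, $s_i=1$ and $t_i=P_i-1$. Since $\sum_iw_i=F$, we have $\Psi(p^*)=C^*$. At $p^*$,
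\begin{equation}\label{eq:grad}
\frac{\partial\Psi}{\partial q_f}=\sum_{i:f_i=f}\frac{w_i}3=\frac13,\qquad
\frac{\partial\Psi}{\partial s_i}=\frac{1-w_i}2+\frac{w_i}3=\frac{3-w_i}6,\qquad
\frac{\partial\Psi}{\partial t_i}=\frac1{P_i}=\frac{3-w_i}6,
\end{equation}
where the last derivative is taken only for terms that are not full. The function $\Psi$ is concave, so
$$\Psi(p)\le C^*+\frac13\Big(\sum_fq_f-F\Big)+\sum_i\frac{3-w_i}6\,(s_i+t_i-P_i)\le C^*.$$
Hence every admissible pair satisfies
\begin{equation}\label{eq:key}
\Phi(p,g)\le C^*+\Delta(g).
\end{equation}
By Theorem \ref{thm:cap}, it follows that $\Csep\le C^*$ always, and that $C\le C^*$ if (\ref{eq:normal}) is valid.

\subsubsection{Separate coding achieves $C^*$}
Take the modular function $g^*(A)=|A|\log\frac32$. The pair $(p^*,g^*)$ is admissible, because $\log\frac32<\log2$. Transmitter $i$ has zero gain on the carriers in $B_i$. Thus, at this pair,
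\begin{equation}\label{eq:slack}
\ell_i(A)-g^*(A\,|\,N_i\setminus A)=\ell_i(\emptyset)+|A\cap B_i|\log\tfrac43\qquad(A\subseteq N_i).
\end{equation}
The minimizers are exactly $\emptyset$ and $\{f_i\}$. So (\ref{eq:bound}) is an equality, and $\Csep=C^*$. Together with the first step, this shows that the channel of a valid inequality is separable.

\subsubsection{A violation gives a better joint code}
Suppose that $\Delta(\gamma)>0$ for some $\gamma\in\Ent{F}$. The difference $\gamma-\gamma^\downarrow$ is modular, so by (E2) we may replace $\gamma$ with $\gamma^\downarrow$. Then $\gamma(f_i|B_i)=0$ for all full terms.

For small $\epsilon>0$, let $g_\epsilon=g^*+\epsilon\gamma$, and define $p_\epsilon$ by
$$q_f=1,\qquad s_i=\frac1{\frac32e^{\epsilon\gamma(f_i|B_i)}-1}-1,\qquad t_i=P_i-s_i.$$
For full terms this leaves $s_i=1$ and $t_i=0$. For the other terms $s_i=1+O(\epsilon)$ and $P_i\ge2$, so both powers are positive. Also $g_\epsilon\in\Ent{F}$ and $g_\epsilon(f)<\log2$. The pair is therefore admissible.

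We chose $s_i$ so that
$$\log(2+s_i)-\log(1+s_i)=g_\epsilon(f_i|B_i).$$
Thus $\emptyset$ and $\{f_i\}$ still give the same value in (\ref{eq:rho}). By (\ref{eq:slack}) and continuity, every other set gives a larger value for small $\epsilon$. So (\ref{eq:bound}) is again an equality. The change from $p^*$ to $p_\epsilon$ has size $O(\epsilon)$ and preserves every $q_f$ and every $s_i+t_i$. By (\ref{eq:grad}) it has no first-order effect on $\Psi$. Consequently
$$C\ge\Phi(p_\epsilon,g_\epsilon)=C^*+\epsilon\,\Delta(\gamma)+O(\epsilon^2)>\Csep$$
for small $\epsilon$. This completes the proof of Theorem \ref{thm:main}.

\medskip
To pass to arbitrary inequalities we use the following property, which is proved in Appendix \ref{app:normal}. For a real vector $c=(c_A)_{\emptyset\ne A\subseteq[F]}$, write $\langle c,g\rangle=\sum_Ac_Ag(A)$ and $\kappa_f(c)=\sum_{A\ni f}c_A$. Call $c$ valid if $\langle c,g\rangle\ge0$ is valid.

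\begin{property}\label{prop:normal}
Take the list of all $K=F2^{F-1}$ terms. There is a semialgebraic map $c\mapsto w(c)$ into the weight vectors allowed in (\ref{eq:normal}) such that $c$ is valid if and only if all $\kappa_f(c)\ge0$ and (\ref{eq:normal}) is valid with weights $w(c)$. For rational $c$, the vector $w(c)$ is rational and computable from $c$.
\end{property}

\subsubsection*{Proof of Theorem \ref{thm:undec}}
Let $F=d$ be as in (E3), so that $F\ge4$ by (E1). Use the gains of Definition \ref{def:channel} for the list of all terms. Given an integer vector $c$ with all $\kappa_f(c)\ge0$, output the powers belonging to $w(c)$. If some $\kappa_f(c)<0$, output instead the powers belonging to the inequality $g([F])\le\sum_fg(f\,|\,[F]\setminus f)$, which is violated by $F$ copies of a fair bit. By Theorem \ref{thm:main} and Property \ref{prop:normal}, the resulting channel is separable exactly when $c$ is valid. This proves hardness.

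It remains to show that inseparability can be certified. For rational powers, $\Csep$ is a computable real number, since (\ref{eq:single}) makes it the maximum of an explicit Lipschitz function on a rational polytope. Call $(p,g)$ \emph{strict} if $g$ is the entropy function of variables $\xi_1,\ldots,\xi_F$ with rational joint probabilities and, for each $f$, either $\xi_f$ is constant or $g(f)<\log(1+q_f)$. Strict pairs are dense among the admissible pairs, as shown in Appendix \ref{app:cap}, and they stay strict under small changes of $p$. So the channel is inseparable exactly when some strict pair with rational $p$ has $\Phi(p,g)>\Csep$. A search through all rational allocations and distributions finds and verifies such a pair whenever one exists.

\subsubsection*{Proof of Theorem \ref{thm:four}}
For (a), use the variables $x_A=e^{g(A)}$. By (E1), the conditions on $g$ in an admissible pair become
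$$x_\emptyset=1,\qquad x_A\le x_B\ \ (A\subseteq B),\qquad x_Ax_B\ge x_{A\cup B}\,x_{A\cap B},\qquad x_f\le1+q_f.$$
Modularity becomes $x_A=\prod_{f\in A}x_f$, and $e^{\Phi}$ is a product of minima of rational functions. Separability says that for every admissible pair there is a modular admissible pair with at least the same value of $e^\Phi$. This is a first-order formula over the reals. The Tarski--Seidenberg theorem \cite{BPR} effectively eliminates its quantifiers, which gives both claims.

For (b), use the list of all $32$ terms on four variables. If the separable power vectors formed a semialgebraic set, so would the valid vectors $c$, by Theorem \ref{thm:main} and Property \ref{prop:normal}. Since $\Ent{4}$ is a closed convex cone, it equals $\{g:\langle c,g\rangle\ge0\text{ for all valid }c\}$. It would then be semialgebraic by quantifier elimination, contrary to (E4).

\subsection{Three Examples}

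\subsubsection{Two carriers}
Take the terms $(1,\emptyset),(2,\emptyset),(1,\{2\}),(2,\{1\})$ with weights $1-a,\,1-b,\,a,\,b$. Inequality (\ref{eq:normal}) becomes $(1-a-b)I(\xi_1;\xi_2)\ge0$, and the first two powers are $P_1=6/(2+a)$ and $P_2=6/(2+b)$. So for $P_1,P_2\in[2,3]$, this channel is separable exactly when
$$\frac1{P_1}+\frac1{P_2}\le\frac56.$$

\subsubsection{The Zhang--Yeung channel}
The inequality of \cite{ZY98} is
$$2I(\xi_3;\xi_4)\le I(\xi_1;\xi_2)+I(\xi_1;\xi_3,\xi_4)+3I(\xi_3;\xi_4|\xi_1)+I(\xi_3;\xi_4|\xi_2).$$
Expanding into joint entropies shows that it is the same as
\begin{align*}
6g(1234)\le{}&2g(1)+3g(1|3)+g(1|234)+g(2|3)+g(2|4)+4g(2|134)\\
&+2g(3)+3g(3|4)+g(3|12)+2g(4)+3g(4|1)+g(4|123).
\end{align*}
After division by $6$, this is in normal form. Its channel has four carriers and thirteen users. The hub has power $4$, and each of the powers $1,\frac{36}{17},\frac94,\frac{12}5$ belongs to three other users. By Theorem \ref{thm:main} the channel is separable, with
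$$C=4\log12+3\log\frac{972}{85}.$$
Some polymatroids violate the Zhang--Yeung inequality \cite{ZY98}. The tight part of a polymatroid is a polymatroid, so the calculation in the third step applies to them. Hence the upper bound obtained from Theorem \ref{thm:cap} by imposing only the Shannon inequalities on $g$ is strictly larger than $C$.

\subsubsection{A gain that needs every carrier}
The inseparable examples constructed in \cite{CJ10} use two or three carriers. For every $F\ge2$ there is an inseparable channel on which no partition of the $F$ carriers into smaller groups, with joint coding inside each group, improves on $\Csep$.

Let $\omega=(F-2)/(F-1)$, and take the channel of
$$g([F])\le\sum_f\big[\omega\,g(f)+(1-\omega)\,g(f\,|\,[F]\setminus f)\big].$$
A uniform binary vector of even parity has $\Delta=(F-1-F\omega)\log2=(\log2)/(F-1)>0$. So the channel is inseparable.

Now code separately on groups $G$ of at most $F-1$ carriers. Apply Theorem \ref{thm:cap} to each group. The best sum rate is a value $\Phi(p,g)$ with $g(A)=\sum_Gg(A\cap G)$, because for such $g$ the minima in (\ref{eq:rho}) split over the groups. For a group of size $k$, average the inequality $g(G)\le g(f\,|\,G\setminus f)+\sum_{f'\in G\setminus f}g(f')$ over $f\in G$. This gives
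$$g(G)\le\sum_{f\in G}\Big[\frac{k-1}k\,g(f)+\frac1k\,g(f\,|\,G\setminus f)\Big].$$
Here $(k-1)/k\le\omega$ and $g(f\,|\,[F]\setminus f)=g(f\,|\,G\setminus f)\le g(f)$. Summing over the groups yields $\Delta(g)\le0$, and (\ref{eq:key}) bounds the sum rate by $\Csep$.

\section{Conclusion}

Whether a network is always separable can be read from its graph \cite{CJ10}. Once several receivers are allowed to hear one interferer, whether a given channel is separable is undecidable, even with fixed gains in $\{0,1\}$ and closed-form single-carrier sum capacities. This result concerns exact equality of $C$ and $\Csep$. The gains from joint coding in our reduction can be very small, and we do not claim that the sum capacity of on-off channels is hard to approximate. It remains to find the least number of users for which separability is undecidable, and to see whether many-to-one networks, which drop the other degree condition, behave in the same way.

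\appendices

\section{The Capacity of On-Off Channels}\label{app:cap}

\subsection*{Converse}
Allow any set of cross messages. Let $R_0$ be the total rate of all messages of the hub, and let $R_i$ be the rate of Transmitter $i$. Take codes of length $T\to\infty$ with vanishing error probability. In this proof $X_i$ and $Y_i$ denote whole blocks, and $Y_{i,A}$ is the part of $Y_i$ on the carriers in $A$.

The error probability at a receiver depends only on its own marginal channel. We may therefore set $Z_i(f)=Z_0(f)$ for $f\in N_i$, leaving the other noises independent. With $V_f=Y_0(f)$ we then have
$$Y_i(f)=H_{i,i}(f)X_i(f)+\begin{cases}V_f,&f\in N_i,\\ Z_i(f),&f\notin N_i.\end{cases}$$
Let $p_T$ consist of the average powers that the code uses on the carriers, and set
$$g_T(A)=\tfrac1T\,I(X_0;V_A).$$
By Lemma \ref{lem:mi} and (E1), $g_T\in\Ent{F}$. The point-to-point bound gives $g_T(f)\le\log(1+q_f)$. So $(p_T,g_T)$ is admissible.

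All outputs can be generated from $V_{[F]}$ and randomness that is independent of $V_{[F]}$ and the hub's messages. Fano's inequality therefore gives
\begin{equation}\label{eq:c0}
R_0\le g_T([F])+o(1).
\end{equation}

Next fix $i\ge1$ and $A\subseteq N_i$. Put $A^c=[F]\setminus A$ and $B=N_i\setminus A$. By Fano's inequality and the chain rule,
$$TR_i-o(T)\le I(X_i;Y_i)\le I(X_i;Y_{i,A^c})+h(Y_{i,A})-h(Y_{i,A}\,|\,Y_{i,A^c},X_i).$$
The inputs $X_i$ and $X_0$ are independent. The Gaussian bound on entropy in terms of variance, with concavity of the logarithm, gives
\begin{align*}
I(X_i;Y_{i,A^c})&\le I(X_i;Y_{i,A^c}|X_0)\le T\sum_{f\in A^c}\log(1+s_{i,f}),\\
h(Y_{i,A})&\le T\sum_{f\in A}\log\big(\pi e(1+s_{i,f}+q_f)\big).
\end{align*}
After the signal of Transmitter $i$ is subtracted, $Y_{i,A^c}$ consists of $V_B$ and independent noise. Therefore
$$h(Y_{i,A}\,|\,Y_{i,A^c},X_i)=h(V_A|V_B)=Tg_T(A|B)+T|A|\log(\pi e).$$
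Combining these, we obtain $R_i\le\ell_i(A)-g_T(A|B)+o(1)$ for every $A\subseteq N_i$. That is,
\begin{equation}\label{eq:ci}
R_i\le\rho_i(p_T,g_T)+o(1).
\end{equation}
Along a subsequence, $(p_T,g_T)$ converges to an admissible pair. By (\ref{eq:c0}) and (\ref{eq:ci}), this pair satisfies the inequalities in Theorem \ref{thm:cap}(a).

\subsection*{Achievability}
We send no cross messages. The scheme assigns independent codewords to dependent sequences and decodes them jointly, without explicit binning. This idea is familiar from Slepian--Wolf coding over broadcast channels \cite{Tuncel}.

We first check that the strict pairs defined in the proof of Theorem \ref{thm:undec} are dense. Given an admissible $(p,g)$ and a small $\eta>0$, approximate $(1-\eta)g$ by entropy functions of rational distributions. If $q_f>0$, then eventually $H(\xi_f)<\log(1+q_f)$. If $q_f=0$, then $H(\xi_f)\to0$, and we replace $\xi_f$ by a constant. This changes each joint entropy by at most $H(\xi_f)$. Letting $\eta\to0$ proves density.

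The capacity region is closed and each $\rho_i$ is continuous, so it suffices to treat a strict pair. For the same reason we may shrink $p$ slightly, so that every positive power constraint has slack. For each $i\ge1$ take $R_i<\rho_i(p,g)$, or else $R_i=0$, in which case Receiver $i$ has nothing to decode.

\emph{Messages.} Let $T$ be a multiple of the common denominator of the law of $\xi$. Other lengths are handled by padding. Let $\Omega$ be the set of tuples $u=(u_1,\ldots,u_F)$ of sequences of length $T$ whose joint type is this law. The hub's message is uniform on $\Omega$, and $\frac1T\log|\Omega|\to g([F])$. For $u\in\Omega$ and disjoint sets $A,B$,
\begin{equation}\label{eq:count}
\big|\{v_A:\ v\in\Omega,\ v_B=u_B\}\big|\le e^{Tg(A|B)}.
\end{equation}
Indeed, under $T$ independent copies of $\xi$, each such $v_A$ has conditional probability $e^{-Tg(A|B)}$ given $u_B$.

\emph{Codebooks.} For every $f$ and every possible sequence $u_f$, draw a word $x_{0,f}(u_f)$ of $T$ independent $\mathcal{CN}(0,p_{0,f})$ symbols. For each message $m$ of Transmitter $i$, draw a word $x_i(m)$ with independent $\mathcal{CN}(0,p_{i,f})$ symbols on carrier $f$. All words are drawn independently. To send $u$, the hub transmits $x_{0,f}(u_f)$ on carrier $f$.

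\emph{Receiver $i\ge1$.} A candidate is a pair $(m',v_{N_i})$, where $m'$ is a message of Transmitter $i$ and $v\in\Omega$. Let $\phi$ be the density of the received block given the candidate's codewords. For $A\subseteq N_i$, let $\phi_A$ be the same density averaged over the Gaussian distribution of $x_i$ and of $x_{0,f}$, $f\in A$. For a small $\delta>0$, the candidate \emph{passes} if
$$\log(\phi/\phi_A)\ge T(\ell_i(A)-\delta)\qquad\text{for all }A\subseteq N_i.$$
The receiver outputs the message $m'$ of any passing candidate.

For the transmitted pair $(m,u_{N_i})$, the left side is a sum of $T$ independent, identically distributed terms with mean $\ell_i(A)$. So this pair passes with probability tending to one.

Now consider a candidate with $m'\ne m$, and let $A=\{f\in N_i:v_f\ne u_f\}$. Its words $x_i(m')$ and $x_{0,f}(v_f)$, $f\in A$, are independent of the received block and its remaining words, taken jointly. Hence $\phi/\phi_A$ has mean one. By Markov's inequality, the candidate passes with probability at most $e^{-T(\ell_i(A)-\delta)}$. By (\ref{eq:count}), the probability that any candidate with $m'\ne m$ passes is at most
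$$\sum_{A\subseteq N_i}\exp\Big(T\big[R_i+g(A\,|\,N_i\setminus A)-\ell_i(A)+\delta\big]\Big).$$
This tends to zero for small $\delta$, since $R_i<\rho_i(p,g)$.

\emph{Receiver $0$.} Use the same test with candidates $v\in\Omega$, with $[F]$ in place of $N_i$, and with $\ell_0(A)=\sum_{f\in A}\log(1+q_f)$. A wrong candidate differs from $u$ on a nonempty set $A$, and $\xi_f$ is nonconstant for every $f\in A$. By strictness,
$$g(A\,|\,[F]\setminus A)\le\sum_{f\in A}g(f)<\ell_0(A).$$
So the corresponding union bound also tends to zero.

Finally, let a transmitter send zero whenever its selected block would exceed its energy budget. By the law of large numbers this happens with vanishing probability. Some choice of codebooks therefore meets the power constraints and has vanishing error probability. This proves Theorem \ref{thm:cap}(a).

\subsection*{Sum Capacity and Separate Coding}
The converse allowed any cross messages, and the scheme used none. Hence $C=\max\Phi$ for every choice of cross messages.

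Applied to carrier $f$ alone, this gives
$$C_f(p)=\sum_{i=1}^K\log(1+s_{i,f})+\max_{0\le r_f\le\log(1+q_f)}\Big\{r_f-\sum_{i:f\in N_i}\Big[r_f-\log\Big(1+\frac{q_f}{1+s_{i,f}}\Big)\Big]^+\Big\},$$
where $[x]^+=\max(x,0)$. The expression in braces increases up to its first breakpoint and does not increase afterwards, which proves (\ref{eq:single}). For a modular function $g(A)=\sum_{f\in A}r_f$, the minimum in (\ref{eq:rho}) can be taken carrier by carrier. Thus $\Phi(p,g)$ is the sum over $f$ of the single-carrier objectives above. Its maximum over $p$ and the $r_f$ is $\Csep$, which completes the proof of Theorem \ref{thm:cap}(b).

\section{Proof of Property 1}\label{app:normal}

The first step is Chan's reduction to balanced inequalities \cite{Chan}. Define $c'$ by
$$\langle c',g\rangle=\langle c,g^\downarrow\rangle=\langle c,g\rangle-\sum_f\kappa_f(c)\,g(f\,|\,[F]\setminus f).$$
Let $\mu_f$ be the modular function that equals $1$ on the sets containing $f$ and $0$ elsewhere. If $c$ is valid, then $\kappa_f(c)=\langle c,\mu_f\rangle\ge0$, and $c'$ is valid by (E2). Conversely, if all $\kappa_f(c)\ge0$ and $c'$ is valid, the displayed identity shows that $c$ is valid. Also $\mu_f^\downarrow=0$, so $\kappa_f(c')=0$ for every $f$.

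Next expand each $g(A)$ by the chain rule, as $\sum_{f\in A}g(f\,|\,A\cap[f-1])$. This gives
$$\langle c',g\rangle=\sum_{(f,B)}v_{f,B}\,g(f|B),\qquad v_{f,B}=\sum_{A:\ f\in A,\ A\cap[f-1]=B}c'_A,$$
and $\sum_Bv_{f,B}=\kappa_f(c')=0$ for every $f$.

Averaging the chain rule for $g([F])$ over all orders of the variables gives
$$g([F])=\sum_{(f,B)}w^\circ_{f,B}\,g(f|B),\qquad w^\circ_{f,B}=\frac{|B|!\,(F-1-|B|)!}{F!}.$$
Here $w^\circ_{f,B}$ is the probability that $B$ is the set of predecessors of $f$ in a uniformly random order. So $w^\circ_{f,B}\ge1/F!$ and $\sum_Bw^\circ_{f,B}=1$.

Now set
$$w(c)=w^\circ+\theta v,\qquad\theta=\frac1{F!\,\big(1+\sum_{(f,B)}|v_{f,B}|\big)}.$$
These weights are positive and sum to one for each $f$. They depend semialgebraically on $c$, and they are rational and computable when $c$ is rational. Finally,
$$\sum_{(f,B)}w_{f,B}(c)\,g(f|B)-g([F])=\theta\,\langle c',g\rangle.$$
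So (\ref{eq:normal}) with weights $w(c)$ is valid exactly when $c'$ is valid, and the property follows.

\end{document}
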